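\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\cB}{\mathcal{B}}

\title{Ikonen--Toivanen Splitting for American Options\\ Is First Order up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting method of Ikonen and Toivanen is a standard tool for pricing American options. It replaces the complementarity problem in each implicit time step by one linear solve and one pointwise update. Its existing error estimates assume that a Lagrange multiplier is regular in time, although the multiplier of an American put jumps across a moving boundary. In this paper, we remove this assumption for the backward Euler form of the method. We view the method as an online alternating direction method and bound its cumulative constraint violation pointwise. For any monotone spatial discretization and any put-type payoff, the multiplier after $T$ steps is $O(\log T\log\log T)$, and the splitting error is $O(1/T)$ up to logarithmic factors. Both bounds are in the maximum norm and are independent of the mesh and the dimension. In Black--Scholes and jump-diffusion models with any number of assets, the time-discrete prices converge to the American price at the rate $O(\log T\log\log T/T)$. No regularity of the exercise boundary is used.
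\end{abstract}

\section{Introduction}

The price $V$ of an American option with payoff $\psi$, as a function of the time $s$ to maturity, solves an obstacle problem
\begin{equation}\label{eq:vi}
\partial_sV+AV=\mu,\qquad V\ge\psi,\qquad \mu\ge0,\qquad \mu\,(V-\psi)=0,\qquad V(0)=\psi.
\end{equation}
Here $-A$ generates the discounted asset process and $\mu$ is a Lagrange multiplier. An implicit discretization with $T$ steps of size $\tau$ requires a linear complementarity problem to be solved at every step. In general this calls for an inner iteration.

Ikonen and Toivanen~\cite{it04,it09} proposed to avoid the inner iteration. Their method (IT) solves one linear system with the multiplier of the previous step, and then corrects the price and the multiplier pointwise. It has been applied to stochastic volatility models and combined with dimension splitting~\cite{it09,hh15}. In experiments it is about as accurate as the fully implicit scheme.

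The theory has not matched this observation. IT is a Douglas--Rachford scheme, and Lions and Mercier~\cite{lm79} proved convergence of such schemes for monotone evolution equations, without a rate. The closest result to ours is due to Haentjens and in 't Hout~\cite{hh15}. They show that backward Euler IT stays within $\nu\tau$ of the fully implicit scheme in a scaled Euclidean norm, \emph{provided} the implicit multipliers have total variation at most $\nu$ in that norm. Chen and Shen~\cite{cs20} prove stability, and an error estimate under time-regularity hypotheses on the exact solution and multiplier. However, for the Black--Scholes put with strike $\kappa$ and interest rate $r>0$, the exact multiplier is $r\kappa$ times the indicator of a moving exercise region. Its increment over a typical step has $L^2$ norm of order $\sqrt\tau$, so its variation over $T$ steps grows like $\sqrt T$. To our knowledge, it has remained open whether IT has a mesh-independent first order error bound for this basic example, even up to logarithms.

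In this paper, we prove such a bound. Our starting point is that IT is an instance of the online alternating direction method (OADM) of Wang and Banerjee~\cite{wb13}, which also replaces an inner loop by a single pass per round. Their analysis never tracks the exact multiplier of a round. It allows the constraint to be violated, and controls the \emph{cumulative} violation by a one-step inequality in which the algorithm's own multiplier terms telescope. This suits \eqref{eq:vi}, where the exact multiplier is the irregular object. We find a pointwise inequality of this kind, which telescopes under every discount rate. Combining the discount rates bounds the multiplier, and the error bounds follow from a maximum principle. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Quantity and norm & Bound & Main hypothesis\\
\hline
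\cite{hh15} & splitting error, scaled $\ell_2$ & $\nu\tau$ & multiplier variation $\le\nu$\\
Theorem~\ref{thm:mult} & multiplier, maximum & $O(\log T\log\log T)$ & monotone model\\
Theorem~\ref{thm:split} & splitting error, maximum & $O(\tau\log^2T\log\log T)$ & monotone model\\
Theorem~\ref{thm:price} & price error, maximum & $O(\tau\log T\log\log T)$ & model with smoothing\\
\hline
\end{tabular}
\caption{Bounds for backward Euler IT at a fixed maturity. Our hypotheses involve only the model and the payoff, and hold for puts.}\label{tab}
\end{table}

Our contributions are the following:
\begin{itemize}
\item We bound the IT multiplier pointwise for every sub-Markov semigroup, without symmetry or ellipticity. When source terms may vary in time, the bound is tight up to the factor $\log\log T$.
\item We show that the splitting error is first order up to logarithms, with absolute constants.
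\item For models with a nondegenerate diffusion part, we obtain the same order for the distance to the true American price, for payoffs with kinks.
\end{itemize}

Section~2 introduces the setting and the tools for the implicit scheme. Section~3 presents IT as an online method. Sections~4 and~5 give the error analysis without and with smoothing. Section~6 discusses tightness and related work, and Section~7 concludes.

\section{Analysis for the Fully Implicit Scheme}

We treat discretized and continuous models together. Let $\cB$ be the space of bounded measurable functions on a state space, with the supremum norm $\|\cdot\|$. Inequalities, products and maxima of functions are pointwise. We allow a source term $c_t$ at step $t$; in \eqref{eq:vi} it is zero.

\begin{asm}\label{asm:1} There are constants $K_1,K_2\ge0$, with sum $K$, such that:

(a) $(P_s)_{s\ge0}$ is a semigroup of sub-Markov kernels with $P_0=I$, jointly measurable in time and state.

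(b) $\psi\in\cB$ and $P_s\psi\ge\psi-K_1s$ for all $s\ge0$.

(c) $c_t\in\cB$ and $c_t\ge-K_2$ for all $t$.
\end{asm}

Formally $P_s=e^{-sA}$, and (b) is the one-sided bound $A\psi\le K_1$, which permits convex kinks. There are two main examples.

\textbf{Case 1: Continuous models.} Let $P_sf=\mathbf E[e^{-rs}f(X_s)]$ for a Markov process $X$ and $r\ge0$. Suppose the state determines a vector $Y\ge0$ of asset prices and $e^{-rs}Y_s$ is a supermartingale. We call
\begin{equation}\label{eq:put}
\psi=\max\{0,\ \kappa-\langle a_1,Y\rangle,\dots,\kappa-\langle a_n,Y\rangle\},\qquad \kappa>0,\quad a_i\ge0,
\end{equation}
a \emph{put-type} payoff. This includes the vanilla put, the basket put and the put on the minimum. We have $P_s\psi\ge0$ and $P_s\psi\ge e^{-rs}\kappa-\langle a_i,Y_0\rangle$ for each $i$. Hence (b) holds with $K_1=r\kappa$.

\textbf{Case 2: Monotone discretizations.} Let $A$ be a matrix with nonpositive off-diagonal entries and nonnegative row sums. Boundary nodes at which the price equals the payoff are represented by zero rows. Then $P_s=e^{-sA}$ satisfies (a), and $A\psi\le K_1$ implies (b). Suppose each affine piece $f$ of \eqref{eq:put} satisfies $Af\le r\kappa$, as it does when the difference formulas are exact on affine functions. At a node where $\psi=f$, the sign pattern of $A$ gives $A\psi\le Af$. Thus $K_1=r\kappa$ on every mesh.

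\medskip
For $0<\gamma\le1$, define
\[
J_\gamma=\int_0^\infty e^{-\theta}P_{\gamma\tau\theta}\,d\theta,\qquad J=J_1 .
\]
In Case 2, $J_\gamma=(I+\gamma\tau A)^{-1}$. Each $J_\gamma$ preserves order, and $f\le a$ implies $J_\gamma f\le a$ for any constant $a\ge0$. The semigroup law gives the resolvent identity and the formula for powers:
\begin{align}
J&=J_\gamma\big((1-\gamma)J+\gamma I\big),\label{eq:res}\\
J^k&=\int_0^\infty g_k(\theta)P_{\tau\theta}\,d\theta,\qquad g_k(\theta)=\frac{\theta^{k-1}e^{-\theta}}{(k-1)!},\quad k\ge1.\label{eq:gamma}
\end{align}
The fully implicit scheme starts from $v_0=\psi$ and seeks $v_t,q_t\in\cB$ with
\begin{equation}\label{eq:lcp}
v_t=J(v_{t-1}+\tau c_t+q_t),\qquad v_t\ge\psi,\qquad q_t\ge0,\qquad q_t\,(v_t-\psi)=0 .
\end{equation}
In Case 2 it has a unique solution, because $I+\tau A$ is a nonsingular M-matrix.

The first lemma is a form of the complete maximum principle of potential theory~\cite{meyer}.

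\begin{lem}\label{lem:max}
Let $h\in\cB$, $e=Jh$ and $\varepsilon\ge0$. If $\min\{e,h\}\le\varepsilon$, then $e\le\varepsilon$.
\end{lem}
\begin{proof}
Suppose $M=\sup e>\varepsilon$. Choose $\gamma\in(0,1]$ so small that $\varepsilon+\gamma\|h\|\le M'$, where $M'=M-\gamma(M-\varepsilon)$. Then $(1-\gamma)e+\gamma h\le M'$ both where $h\le\varepsilon$ and where $e\le\varepsilon$. By \eqref{eq:res}, $e=J_\gamma((1-\gamma)e+\gamma h)\le M'<M$, a contradiction.
\end{proof}

Consequently, an upper bound has to be checked only where a positive source acts.

\begin{lem}\label{lem:comp}
Let $e_0=0$ and $e_t=J(e_{t-1}+p_t-b_t)$ with nonnegative $p_t,b_t\in\cB$. Let $\varepsilon\ge0$. If $e_t\le\varepsilon$ on $\{p_t>0\}$ for all $t\le T$, then $e_t\le\varepsilon$ everywhere for all $t\le T$.
\end{lem}
\begin{proof}
Assume $e_{t-1}\le\varepsilon$ and put $h=e_{t-1}+p_t-b_t$. Then $h\le\varepsilon$ where $p_t=0$, and $e_t\le\varepsilon$ elsewhere. Lemma~\ref{lem:max} completes the induction.
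\end{proof}

We also need the second differences of the powers of $J$ to be small.

\begin{lem}\label{lem:diff}
If $0\le f\le a$ and $k\ge1$, then $\|J^k(I-J)^2f\|\le a/k$.
\end{lem}
\begin{proof}
By \eqref{eq:gamma}, $J^k(I-J)^2f=\int h_k(\theta)P_{\tau\theta}f\,d\theta$, where
\[
h_k=g_k-2g_{k+1}+g_{k+2}=g_k\,\frac{(\theta-k-1)^2-(k+1)}{k(k+1)}\ge-\frac{g_k}{k}.
\]
Since $\int h_k=0$, the positive and negative parts of $h_k$ each have mass at most $1/k$. The claim follows from $0\le P_{\tau\theta}f\le a$.
\end{proof}

\section{IT Splitting as an Online Alternating Direction Method}

We write $y_t$ for the IT multiplier and $u_t=\tau y_t$ for its scaled form. Starting from $z_0=\psi$ and $u_0=0$, step $t$ of IT (Algorithm~\ref{alg}) is
\begin{align}
x_t&=J(z_{t-1}+\tau c_t+u_{t-1}),\label{eq:x}\\
z_t&=\max\{\psi,\ x_t-u_{t-1}\},\label{eq:z}\\
u_t&=u_{t-1}+z_t-x_t.\label{eq:u}
\end{align}
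All iterates belong to $\cB$, and $z_t$ is the computed price.

\begin{algorithm}[h]
\caption{Backward Euler IT splitting~\cite{it04}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $z_0=\psi$, $y_0=0$
\FOR{$t=1$ to $T$}
\STATE Solve $(I+\tau A)x_t=z_{t-1}+\tau c_t+\tau y_{t-1}$
\STATE $z_t=\max\{\psi,\ x_t-\tau y_{t-1}\}$
\STATE $y_t=y_{t-1}+(z_t-x_t)/\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see the connection with~\cite{wb13}, let $A$ be a symmetric matrix as in Case 2. Take the loss $f_t(x)=\frac12\langle x,Ax\rangle-\langle c_t,x\rangle$, and let $g$ be the indicator function of $\{z\ge\psi\}$. Then \eqref{eq:lcp} is an exact proximal step on $f_t+g$. The updates \eqref{eq:x}--\eqref{eq:u} are OADM for the constraint $x=z$, with penalty $1/\tau$, dual variable $-y_t$ and no Bregman term. Wang and Banerjee observe that a bounded dual variable forces $x_t-z_t=O(\tau)$, and they take boundedness as a hypothesis~\cite[Theorem~5]{wb13}. Here we have to prove a bound.

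By \eqref{eq:z} and \eqref{eq:u}, $u_t$ and $z_t-\psi$ are the positive and negative parts of $u_{t-1}+\psi-x_t$. Therefore
\begin{equation}\label{eq:compl}
z_t\ge\psi,\qquad u_t\ge0,\qquad u_t\,(z_t-\psi)=0.
\end{equation}
Moreover, $u_t=\max\{0,u_{t-1}+\psi-x_t\}$ is Lindley's recursion~\cite{lindley}. Unrolling it gives
\begin{equation}\label{eq:lindley}
u_t=\max\Big\{0,\ \max_{1\le k\le t}R(k,t)\Big\},\qquad R(k,t)=\sum_{j=k}^t(\psi-x_j).
\end{equation}
The function $R(k,t)$ is the cumulative violation of the constraint $x\ge\psi$ in rounds $k,\dots,t$. Our goal is to bound it at every state and on every window.

\section{Error Analysis for General Monotone Models}

Throughout, let
\[
\ell_t=1+\ln t,\qquad \Lambda_t=\ell_t\,(1+\ln\ell_t).
\]

\subsection{Bound for the Multiplier and the Constraint Violation}

The following lemma bounds the violation in one round by a weighted difference of consecutive multipliers. The parameter $\gamma$ belongs to the analysis only, so we may choose it freely.

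\begin{lem}\label{lem:one}
Let Assumption~\ref{asm:1} hold. For every $t\ge1$ and $0<\gamma\le1$,
\begin{equation}\label{eq:one}
\psi-x_t\le\gamma\tau K+J_\gamma\big((1-\gamma)u_t-u_{t-1}\big).
\end{equation}
\end{lem}
\begin{proof}
Apply \eqref{eq:res} to \eqref{eq:x}, and then substitute $x_t=z_t-u_t+u_{t-1}$ on the right:
\begin{align*}
x_t&=J_\gamma\big((1-\gamma)x_t+\gamma(z_{t-1}+\tau c_t+u_{t-1})\big)\\
&=J_\gamma\big((1-\gamma)z_t+\gamma z_{t-1}+\gamma\tau c_t\big)-J_\gamma\big((1-\gamma)u_t-u_{t-1}\big).
\end{align*}
Since $z_t,z_{t-1}\ge\psi$, the first term is at least $J_\gamma\psi-\gamma\tau K_2$. Assumption~\ref{asm:1}(b) gives $J_\gamma\psi\ge\psi-\gamma\tau K_1$.
\end{proof}

Summing with geometric weights bounds the discounted violation. We use the convention $0^0=1$.

\begin{lem}\label{lem:disc}
Let Assumption~\ref{asm:1} hold. For $1\le i\le t$ and $0<\gamma\le1$,
\[
\sum_{j=i}^t(1-\gamma)^{j-i}(\psi-x_j)\le\tau K+(1-\gamma)^{t-i+1}\|u_t\|.
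\]
\end{lem}
\begin{proof}
Multiply \eqref{eq:one} at round $j$ by $(1-\gamma)^{j-i}$ and sum. The constant terms add up to at most $\tau K$. The arguments of $J_\gamma$ telescope to $(1-\gamma)^{t-i+1}u_t-u_{i-1}$, and $u_{i-1}\ge0$.
\end{proof}

We now write an undiscounted window as a nonnegative combination of discounted ones, with logarithmic total weight.

\begin{thm}\label{thm:mult}
Let $\{x_t,z_t,y_t\}$ be generated by IT and let Assumption~\ref{asm:1} hold. For every $\tau>0$ and $t\ge1$,
\[
0\le y_t\le3K\Lambda_t,\qquad \|x_t-z_t\|\le3K\tau\Lambda_t .
\]
\end{thm}
\begin{proof}
Fix $1\le k\le t$. Set
\[
L=2+2\ln\ell_t,\qquad \gamma_i=\min\Big\{1,\frac{L}{t-i+1}\Big\},\quad k\le i\le t.
\]
The rates $\gamma_i$ are nondecreasing in $i$, and $(1-\gamma_i)^{t-i+1}\le e^{-L}$. Define nonnegative weights by
\[
\alpha_k=1,\qquad \alpha_{j+1}=\sum_{i=k}^{j}\alpha_i\gamma_i(1-\gamma_i)^{j-i},\quad k\le j<t.
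\]
We claim that
\begin{equation}\label{eq:unity}
\sum_{i=k}^j\alpha_i(1-\gamma_i)^{j-i}=1,\qquad k\le j\le t.
\end{equation}
This holds for $j=k$. When $j$ increases by one, the existing terms decrease by a total of $\alpha_{j+1}$, which is exactly the new term.

By \eqref{eq:unity} and the monotonicity of the rates, $\alpha_{j+1}\le\gamma_j$. Hence
\begin{equation}\label{eq:weight}
\sum_{i=k}^t\alpha_i\le1+L\sum_{n=2}^t\frac1n\le L\ell_t=2\Lambda_t .
\end{equation}
Using \eqref{eq:unity}, Lemma~\ref{lem:disc} and \eqref{eq:weight} in turn,
\[
R(k,t)=\sum_{i=k}^t\alpha_i\sum_{j=i}^t(1-\gamma_i)^{j-i}(\psi-x_j)\le2\Lambda_t\big(\tau K+e^{-L}\|u_t\|\big).
\]
Since $\Lambda_t\le\ell_t^2$ and $e^{-L}=e^{-2}\ell_t^{-2}$, we have $2\Lambda_te^{-L}\le2e^{-2}<1/3$. The bound holds for every $k$, so \eqref{eq:lindley} gives
\[
\|u_t\|\le2K\tau\Lambda_t+\tfrac13\|u_t\|.
\]
As $\|u_t\|$ is finite, this proves the first claim. For the second, $x_t-z_t=u_{t-1}-u_t$, and both terms lie in $[0,3K\tau\Lambda_t]$.
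\end{proof}

\subsection{Convergence Rate for the Splitting Error}

A violation of order $\tau$ in each of $T$ rounds could add up to a constant. To show that it does not, we feed the IT multipliers into the implicit recursion:
\begin{equation}\label{eq:w}
w_0=\psi,\qquad w_t=J(w_{t-1}+\tau c_t+u_t).
\end{equation}

\begin{lem}\label{lem:shadow}
For every $t\ge1$,
\begin{equation}\label{eq:shadow}
z_t-w_t=(I-J)u_t-\sum_{k=0}^{t-2}J^k(I-J)^2u_{t-1-k}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:x} and \eqref{eq:u}, $z_t=J(z_{t-1}+\tau c_t+u_t)+(I-J)(u_t-u_{t-1})$. Subtracting \eqref{eq:w} and iterating,
\[
z_t-w_t=\sum_{j=1}^tJ^{t-j}(I-J)(u_j-u_{j-1}).
\]
Collecting the coefficient of each $u_j$ and using $u_0=0$ gives \eqref{eq:shadow}.
\end{proof}

In \eqref{eq:shadow}, the time differences act on the powers of $J$ and no longer on the multipliers. This is why their size suffices and their variation is not needed.

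\begin{thm}\label{thm:split}
Let Assumption~\ref{asm:1} hold, let $\{z_t\}$ be generated by IT, and let $\{v_t,q_t\}$ solve \eqref{eq:lcp}. For every $\tau>0$ and $T\ge1$,
\[
\max_{t\le T}\|z_t-v_t\|\le24\,K\tau\,\ell_T\Lambda_T .
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:mult}, $0\le u_t\le D$ for $t\le T$, where $D=3K\tau\Lambda_T$. In \eqref{eq:shadow}, the first term has norm at most $D$ and the term $k=0$ has norm at most $2D$. Lemma~\ref{lem:diff} bounds the others, so
\[
\|z_t-w_t\|\le D(3+\ell_T)\le\varepsilon,\qquad\text{where }\varepsilon=4D\ell_T .
\]
The difference $e_t=w_t-v_t$ satisfies $e_0=0$ and $e_t=J(e_{t-1}+u_t-q_t)$. Where $u_t>0$, \eqref{eq:compl} gives $z_t=\psi$, so $w_t\le\psi+\varepsilon\le v_t+\varepsilon$. Where $q_t>0$, we have $v_t=\psi\le z_t\le w_t+\varepsilon$. Applying Lemma~\ref{lem:comp} to $e_t$ and to $-e_t$ yields $\|e_t\|\le\varepsilon$. Thus $\|z_t-v_t\|\le2\varepsilon$.
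\end{proof}

For put-type payoffs without source terms, $K=r\kappa$. The bound is then independent of the volatility, the number of assets and the mesh, and no relation between $\tau$ and the mesh width is required. Every maximum norm error estimate for a monotone implicit scheme transfers to IT at this additive cost.

\section{Error Analysis for Models with Smoothing}

We now compare IT with the American price itself, without using a solution of \eqref{eq:lcp}. Consider Case 1 with $c_t=0$, a right-continuous process $X$ and a continuous payoff $\psi$. Fix the maturity $\bar s=T\tau$, and let
\[
V(s)=\sup_{\sigma\le s}\mathbf E\big[e^{-r\sigma}\psi(X_\sigma)\big],
\]
where $\sigma$ ranges over stopping times. We need one further property of the model.

\begin{asm}\label{asm:2}
The map $s\mapsto P_s$ is continuously differentiable in operator norm on $(0,\infty)$. There is $C_0\ge1$ such that $|P_s'f|\le(C_0/s)P_{2s}|f|$ for all $f\in\cB$ and $0<s\le\bar s$.
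\end{asm}

Appendix~\ref{app:model} verifies this when the log-prices are a Brownian motion with drift and nonsingular covariance, plus an independent compound Poisson process. This covers the multi-asset Black--Scholes, Merton and Kou models. The next lemma collects the linear estimates that we need, and is proved in Appendix~\ref{app:lin}.

\begin{lem}\label{lem:lin}
Let Assumptions~\ref{asm:1} and~\ref{asm:2} hold.

(a) $\sum_{k=1}^T\|J^k(I-J)^2\|\le5C_0^2$.

(b) If $2\le k\le T$ and $(k-2)\tau\le s\le k\tau$, then $\|J^k-P_s\|\le15C_0^2/k$.

(c) There are nonnegative $b_t\in\cB$ such that $S_0=0$ and $S_t=J(S_{t-1}+b_t)$ satisfy $|J^t\psi-P_{t\tau}\psi|\le S_t$ for $t\le T$, and
\[
\|S_t\|\le4C_0K\tau\ell_t+10C_0^2\|\psi\|\,\ell_t/t,\qquad 2\le t\le T.
\]
\end{lem}

Near a kink of $\psi$, the first few steps have errors much larger than $\tau$. The function $S_t$ records where these errors occur, so that they can spread out before maturity.

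\begin{thm}\label{thm:price}
In the setting of this section, let Assumptions~\ref{asm:1} and~\ref{asm:2} hold. For $2\le t\le T$,
\[
\|z_t-V(t\tau)\|\le C_0^2\Big(86\,K\tau\Lambda_T+20\,\|\psi\|\frac{\ell_t}{t}\Big).
\]
\end{thm}
\begin{proof}
We compare with a Bermudan option, uniformly in its exercise spacing $h=\tau/m$, where $m\ge1$ is an integer. Its prices are
\[
W_0=\psi,\qquad W_i=\max\{\psi,P_hW_{i-1}\}.
\]
By induction, $W_i$ is nondecreasing in $i$. Let $\pi_i=W_i-P_hW_{i-1}=\max\{0,\psi-P_hW_{i-1}\}$. Since $W_{i-1}\ge\psi$, we have $0\le\pi_i\le Kh$. Iterating gives a discrete form of the early exercise premium formula~\cite{jacka}:
\begin{equation}\label{eq:prem}
W_{tm}=P_{t\tau}\psi+\sum_{i=1}^{tm}P_{t\tau-ih}\pi_i .
\end{equation}
Define
\[
\hat q_t=\sum_{i=tm+1}^{(t+1)m}\pi_i,\qquad \hat v_0=\psi,\qquad \hat v_t=J(\hat v_{t-1}+\hat q_t).
\]
Then $0\le\hat q_t\le K\tau$. At a state where $\hat q_t>0$, we have $W_i=\psi$ for some $i>tm$. Monotonicity in $i$ therefore gives
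\begin{equation}\label{eq:contact}
W_{tm}=\psi\quad\text{on }\{\hat q_t>0\}.
\end{equation}

Subtracting \eqref{eq:prem} from $\hat v_t=J^t\psi+\sum_{j=1}^tJ^{t-j+1}\hat q_j$, we obtain
\begin{align*}
\hat v_t-W_{tm}={}&\big(J^t\psi-P_{t\tau}\psi\big)+\Big(J\hat q_t-\sum_{i=1}^mP_{t\tau-ih}\pi_i\Big)\\
&+\sum_{j=1}^{t-1}\ \sum_{i=jm+1}^{(j+1)m}\big(J^{t-j+1}-P_{t\tau-ih}\big)\pi_i .
\end{align*}
The first bracket is at most $S_t$ in absolute value. The second is a difference of two functions with values in $[0,K\tau]$. In the double sum, Lemma~\ref{lem:lin}(b) applies with $k=t-j+1$, and gives a total of at most $15C_0^2K\tau\ln T$. Hence, for $1\le t\le T$,
\begin{equation}\label{eq:e1}
|\hat v_t-W_{tm}|\le S_t+\varepsilon_1,\qquad \varepsilon_1=15C_0^2K\tau\ell_T .
\end{equation}
Next we bound \eqref{eq:shadow} as in Theorem~\ref{thm:split}, with Lemma~\ref{lem:lin}(a) in place of Lemma~\ref{lem:diff}:
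\begin{equation}\label{eq:e2}
\|z_t-w_t\|\le3K\tau\Lambda_T(3+5C_0^2)\le\varepsilon_2,\qquad \varepsilon_2=24C_0^2K\tau\Lambda_T .
\end{equation}

Put $\varepsilon=\varepsilon_1+\varepsilon_2$. The sequence $e_t=w_t-\hat v_t-S_t$ satisfies $e_t=J(e_{t-1}+u_t-\hat q_t-b_t)$. On $\{u_t>0\}$, by \eqref{eq:compl}, \eqref{eq:e2} and \eqref{eq:e1},
\[
w_t\le\psi+\varepsilon_2\le W_{tm}+\varepsilon_2\le\hat v_t+S_t+\varepsilon .
\]
Similarly, $\tilde e_t=\hat v_t-w_t-S_t$ satisfies $\tilde e_t=J(\tilde e_{t-1}+\hat q_t-u_t-b_t)$. On $\{\hat q_t>0\}$, by \eqref{eq:contact}, \eqref{eq:e1} and \eqref{eq:e2},
\[
\hat v_t\le\psi+S_t+\varepsilon_1\le z_t+S_t+\varepsilon_1\le w_t+S_t+\varepsilon .
\]
Lemma~\ref{lem:comp} now gives $|w_t-\hat v_t|\le S_t+\varepsilon$ everywhere. Together with \eqref{eq:e1} and \eqref{eq:e2}, this yields $|z_t-W_{tm}|\le2S_t+2\varepsilon$. By Lemma~\ref{lem:lin}(c), the right-hand side is at most the claimed bound, for every $m$.

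Finally, $W_{tm}$ is the optimal value over stopping times with values in $\{0,h,\dots,t\tau\}$, so $W_{tm}\le V(t\tau)$. Any stopping time $\sigma\le t\tau$ can be rounded up to this grid. Right-continuity and dominated convergence then show that $W_{tm}\to V(t\tau)$ pointwise as $m\to\infty$.
\end{proof}

Taking $t=T$, $K=r\kappa$ and $\|\psi\|\le\kappa$ gives the rate for puts.

\begin{cor}\label{cor}
Consider a put-type payoff in a nondegenerate Black--Scholes, Merton or Kou model with any number of assets. For $T\ge2$,
\[
\|z_T-V(\bar s)\|\le C_0^2\kappa\,\frac{86\,r\bar s\,\Lambda_T+20\,\ell_T}{T}=O\Big(\frac{\log T\log\log T}{T}\Big).
\]
\end{cor}

\section{Further Discussions}

\subsection{Tightness}

The factor $K\tau$ in Theorem~\ref{thm:split} is necessary. Take two states, $\psi=(1,0)$, $c_t=0$, $(Af)(1)=Kf(1)$ and $(Af)(2)=(f(2)-f(1))/\tau$. Then $A\psi\le K$, $v_1=(1,\frac12)$ and $z_1=(1,\frac1{2(1+K\tau)})$. Thus $\|z_1-v_1\|\ge K\tau/4$ whenever $K\tau\le1$. The power of $T$ in Corollary~\ref{cor} cannot be improved either. For $r=0$ the multiplier vanishes, and IT is the backward Euler method for the European put, which has order one.

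For the exact obstacle problem, the Lewy--Stampacchia inequality~\cite{ls70} bounds the multiplier by $K$. The next theorem shows that no constant multiple of this bound holds for IT under Assumption~\ref{asm:1}.

\begin{thm}
For every $T=2^n$ with $n\ge1$, and every $\tau>0$, there is an instance of Assumption~\ref{asm:1} on $n$ states with $K=1$ and $\|y_T\|\ge(\log_2T)/9$.
\end{thm}
\begin{proof}
For $i=1,\dots,n$, let $n_i=2^i$ and $(Af)(i)=4n_i(f(i)-f(i-1))/\tau$, with the convention $f(0)=0$. Let $\psi=0$. Let $c_t(i)=-1$ in the last $n_i$ of the $T$ rounds, and $c_t(i)=0$ before. Consider the linear recursion
\[
y_0=0,\qquad y_t+\tau A(y_t-y_{t-1})=-c_t .
\]
If its solution is nonnegative, then $u_t=\tau y_t$, $z_t=0$ and $x_t=u_{t-1}-u_t$ satisfy \eqref{eq:x}--\eqref{eq:u}, so it is the IT multiplier. In terms of $d_t(i)=y_t(i)-y_t(i-1)$, the recursion gives
\[
d_t(i)=\frac1{4n_i+1}\sum_{j=1}^t\Big(\frac{4n_i}{4n_i+1}\Big)^{t-j}\big(-c_j(i)-y_j(i-1)\big).
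\]
We show by induction on $i$ that $0\le d_t(i)\le1/4$, that $d_t(i)=0$ before the last $n_i$ rounds, and that $d_T(i)\ge1/9$.

By the induction hypothesis, $y_j(i-1)=\sum_{l<i}d_j(l)$ is nonnegative and vanishes before the last $n_i/2$ rounds. Its sum over $j$ is at most $\sum_{l<i}n_l/4\le n_i/4$. So only the last $n_i$ rounds contribute to $d_t(i)$, and their geometric weights lie in $[3/4,1]$. It follows that $d_t(i)\le n_i/(4n_i+1)\le1/4$. Before the last $n_i/2$ rounds all terms are nonnegative. During those rounds the sum is at least $3n_i/8-n_i/4>0$. At $t=T$ it is at least $3n_i/4-n_i/4$, so $d_T(i)\ge n_i/(8n_i+2)\ge1/9$. This completes the induction. Hence $y_t\ge0$ and $y_T(n)\ge n/9$.
\end{proof}

\subsection{Connections to Related Work}

Lemma~\ref{lem:one} plays the role of~\cite[Lemma~2]{wb13}. There, convexity produces a telescoping difference of squared Euclidean norms of the dual variable. Here, order preservation produces a telescoping difference of the dual variables themselves. This gives pointwise bounds, and applies to nonsymmetric $A$, for which no loss function exists. Theorem~\ref{thm:mult} can be read as a Lewy--Stampacchia inequality for the split scheme.

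One-sided conditions such as Assumption~\ref{asm:1}(b) underlie the classical first order estimate for Bermudan puts~\cite{cw90}. The implicit scheme \eqref{eq:lcp} in continuous space is Carr's randomization of the maturity~\cite{carr}. The rate in Corollary~\ref{cor} has the same form as Lamberton's bound $O((\ln T)^\alpha/T)$ for the binomial approximation of the one-asset put~\cite{lamberton}. Parts (a) and (b) of Lemma~\ref{lem:lin} are standard estimates for analytic semigroups; see~\cite{thomee}.

\section{Conclusions}

We analyzed Ikonen--Toivanen splitting through its cumulative constraint violation, as one would analyze an online alternating direction method. This gives a pointwise bound on the multiplier, and first order error bounds up to logarithms, from hypotheses on the model and the payoff alone.

We do not know whether the logarithms in the two error bounds are necessary. Our proofs cover the backward Euler form with uniform steps and a time-independent monotone operator. They do not cover the Crank--Nicolson, BDF2 or ADI forms of the method, or non-monotone stencils for mixed derivatives. Extending Lemma~\ref{lem:one} to these settings is a natural next step.

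\appendix
\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

The semigroup law gives $P'_{a+s}=P_aP'_s$ and $P''_s=(P'_{s/2})^2$. With Assumption~\ref{asm:2}, it follows that
\begin{equation}\label{eq:der}
\|P_s'\|\le\frac{C_0}{\min\{s,\bar s\}},\qquad \tau^2\|P''_{\tau\theta}\|\le C_0^2\Big(\frac4{\theta^2}+\frac1{T^2}\Big).
\end{equation}
The density $g_k$ has mean and variance $k$. Also $\int g_k/\theta=1/(k-1)$ for $k\ge2$, and $\int g_{k+2}/\theta^2=1/(k(k+1))$ for $k\ge1$.

\medskip
(a) We have $g_k-2g_{k+1}+g_{k+2}=g_{k+2}''$. Integrate by parts twice in \eqref{eq:gamma}. For $k\ge1$ the boundary terms vanish by \eqref{eq:der}, and
\[
\|J^k(I-J)^2\|=\Big\|\int g_{k+2}(\theta)\,\tau^2P''_{\tau\theta}\,d\theta\Big\|\le C_0^2\Big(\frac4{k(k+1)}+\frac1{T^2}\Big).
\]
Summing over $1\le k\le T$ proves (a).

\medskip
(b) Taylor's formula with integral remainder and \eqref{eq:der} give
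\[
\big\|P_{\tau\theta}-P_{k\tau}-\tau(\theta-k)P'_{k\tau}\big\|\le C_0^2\Big[4\Big(\frac\theta k-1+\ln\frac k\theta\Big)+\frac{(\theta-k)^2}{2T^2}\Big].
\]
Integrating against $g_k$ and using $\ln(k/\theta)\le k/\theta-1$,
\[
\|J^k-P_{k\tau}\|\le C_0^2\Big(\frac4{k-1}+\frac k{2T^2}\Big)\le\frac{9C_0^2}{k}.
\]
For $k\ge3$, \eqref{eq:der} gives $\|P_{k\tau}-P_s\|\le2C_0/(k-2)\le6C_0/k$. For $k=2$, this norm is at most $2\le6C_0/k$. Adding the bounds proves (b).

\medskip
(c) Let $\phi(s)=P_s\psi$. For $s>0$, integration by parts gives $J(\phi(s)-\tau\phi'(s))=\phi(s)$. Hence $E_t=J^t\psi-\phi(t\tau)$ satisfies $E_0=0$ and
\[
E_t=J(E_{t-1}+\delta_t),\qquad \delta_t=\phi((t-1)\tau)-\phi(t\tau)+\tau\phi'(t\tau).
\]
Take $b_t=|\delta_t|$. Then $|E_t|\le S_t=\sum_{j=1}^tJ^{t-j+1}|\delta_j|$.

Fix $2\le t\le T$ and $1\le j\le t$. Put $k=t-j+1$ and $M=5C_0\|\psi\|/(t\tau)$. Since $\max\{j-1,k-1\}\ge(t-1)/2\ge t/4$, \eqref{eq:der} shows that for all $s\ge(j-1)\tau$,
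\begin{equation}\label{eq:M}
\int g_k(\theta)\,\|\phi'(s+\tau\theta)\|\,d\theta\le C_0\|\psi\|\Big(\frac1{\tau\max\{j-1,k-1\}}+\frac1{\bar s}\Big)\le M.
\end{equation}
Assumption~\ref{asm:1}(b) implies $\phi'\ge-K$, so $|\phi'|\le\phi'+2K$. By Assumption~\ref{asm:2}, for $0<s\le\bar s$,
\[
|\phi''(s)|=|P'_{s/2}\phi'(s/2)|\le\frac{2C_0}sP_s|\phi'(s/2)|\le\frac{2C_0}s\big(\phi'(3s/2)+2K\big).
\]
For $j\ge2$, we have $\delta_j=\int_{(j-1)\tau}^{j\tau}(s-(j-1)\tau)\phi''(s)\,ds$, and $s-(j-1)\tau\le s/j$ on this interval. Applying $J^k$ and \eqref{eq:M} gives
\begin{equation}\label{eq:loc}
J^k|\delta_j|\le2C_0\tau(M+2K)/j.
\end{equation}
For $j=1$, the bounds $\phi(\tau)-\psi\ge-K\tau$ and $\phi'\ge-K$ give
\[
|\delta_1|\le(\phi(\tau)-\psi)+\tau\phi'(\tau)+4K\tau .
\]
By \eqref{eq:M}, $J^k(\phi(\tau)-\psi)=\int_0^\tau\!\int g_k(\theta)\phi'(s+\tau\theta)\,d\theta\,ds\le\tau M$ and $J^k\phi'(\tau)\le M$. Thus \eqref{eq:loc} also holds for $j=1$. Summing over $j$ yields $\|S_t\|\le2C_0\tau\ell_t(M+2K)$, which is (c). \qed

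\section{Verification of Assumption~\ref{asm:2}}\label{app:model}

Let the $d$ log-prices have drift $\beta$ and nonsingular covariance $\Sigma$, and write $|\eta|^2=\eta^\top\Sigma^{-1}\eta$. Below, $0<s\le\bar s$, and $C$ depends only on the model and on $\bar s$. Without jumps, $P_s$ integrates the increment $\eta$ against
\[
p_s(\eta)=e^{-rs}(2\pi s)^{-d/2}(\det\Sigma)^{-1/2}e^{-\zeta^2/2},\qquad \zeta=|\eta-\beta s|/\sqrt s .
\]
This kernel is continuously differentiable on $(0,\infty)$ as a map into $L^1$. Differentiating $\ln p_s$ gives $s|\partial_sp_s|\le C(1+\zeta^2)p_s$. Moreover,
\[
\frac{|\eta-2\beta s|^2}{4s}\le\frac{(\zeta+|\beta|\sqrt s)^2}{4}\le\frac38\zeta^2+\frac34|\beta|^2s,
\]
so $p_s\le Ce^{-\zeta^2/8}p_{2s}$. Hence $p_s\le Cp_{2s}$ and $s|\partial_sp_s|\le Cp_{2s}$.

Jumps with intensity $\lambda$ and law $Q$ convolve this kernel with $\sum_{k\ge0}\omega_k(s)Q^{*k}$, where $\omega_k(s)=e^{-\lambda s}(\lambda s)^k/k!$. This measure is smooth in $s$ in total variation norm. We have
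\[
\omega_k(s)=e^{\lambda s}2^{-k}\omega_k(2s),\qquad s|\omega_k'(s)|=|k-\lambda s|\,\omega_k(s),
\]
and both quantities are at most $C\omega_k(2s)$, uniformly in $k$. The product rule now gives Assumption~\ref{asm:2}. \qed

\end{document}
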